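# Counterfactual Explanations that Rational Individuals Follow

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations can steer individuals toward changes that increase a decision maker's utility. Existing guarantees for optimizing a policy together with its explanations assume that each individual either follows her explanation or does nothing. A rational individual can instead infer what the policy is likely to be and try a cheaper change. In this paper, we determine how much utility survives such inference. Our benchmark is the *first best*, in which everyone makes the most valuable change she can afford. We first show that, with $m$ feature values, public policies lose a factor $\Theta(m)$ in the worst case, even on a line. Then, we let the decision maker publish her algorithm and keep only its random choices secret. For $\ell_1$ and Euclidean costs in any dimension, valid explanations that rational individuals follow now recover a constant fraction of the first best. For general metric costs, the worst-case loss is

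$$\Theta\big(2^{\log^* m-\log^*\log^* m}\big),$$

where $\log^*$ is the iterated logarithm. The upper bound is attained in polynomial time, and the lower bound holds for every form of communication. Finally, if an individual's outcome also depends on where she started, the worst-case loss for metric costs becomes $\Theta(\log m/\log\log m)$.

## 1 Introduction

Suppose a bank tells a rejected applicant that she will get a loan if she reduces her debt by 20%. This is a counterfactual explanation (Wachter et al., 2017; Ustun et al., 2019), and it is also an incentive. Tsirtsis and Gomez-Rodriguez (2020) showed how to choose a policy and a set of such explanations that approximately maximize the bank's utility. Their explanations ask each applicant for the most valuable change, within that set, that she is willing to make.

However, the applicant may suspect that the bank asks for as much as it can get. If the same policy accepts other applicants with more debt, a reduction of 10% may be enough for her too. The model of Tsirtsis and Gomez-Rodriguez excludes this reasoning, since an individual can only follow her explanation or stay. At the other extreme, most work on strategic classification reveals the whole policy (Hardt et al., 2016; Tsirtsis et al., 2024), so that one individual's goal becomes another's shortcut. This leaves open whether the utility obtained from explanations depends on individuals being naive.

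In our work, the decision maker commits publicly to a randomized algorithm that draws one policy for the whole population and a private explanation for each individual. Individuals know the algorithm and all its inputs, apply Bayes' rule, and may move anywhere. The closest model is that of Harris et al. (2022), who optimize recommendations for Bayesian individuals under a *given* prior over policies. We design the distribution over policies as well, and we require every explanation to be valid. Appendix A discusses further related work.

**Our contributions.** We determine, up to constant factors, the worst-case ratio between the first best and the best achievable utility. Let $\log^* v$ be the number of applications of $\log_2$ needed to bring $v$ to at most $1$, and let

$$\Lambda(v)=2^{\log^* v-\log^*(\log^* v)}.$$

This function is nondecreasing and unbounded, but it grows more slowly than every fixed iterate of the logarithm. The ratios are as follows.

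| Cost | Public policy | Secret policy | Secret policy, outcomes also depend on initial features |
|---|---|---|---|
| $\ell_1$ or Euclidean | $\Theta(m)$ | $\Theta(1)$ | $\Theta(1)$ |
| Metric | $\Theta(m)$ | $\Theta(\Lambda(m))$ | $\Theta(\log m/\log\log m)$ |
| Arbitrary | $\Theta(m)$ | $\Theta(m)$ | $\Theta(m)$ |

Our main result is the entry $\Theta(\Lambda(m))$. The upper bound connects explanations to the interior point problem from differential privacy. The lower bound constructs a population in which no policy can distinguish, on average, between individuals' targets and their cheap alternatives. The algorithms also respect a budget on the number of explanations, in which case the budget replaces $m$ and the benchmark is the optimum for naive individuals.

## 2 Problem Formulation

We keep the primitives of Tsirtsis and Gomez-Rodriguez (2020). There is a set $\mathcal X$ of $m$ feature values and a distribution $P$ of initial feature values. Accepting an individual with final feature value $z$ yields $w(z)=P(y=1\mid z)-\gamma$, where $y$ is her label and $\gamma\in(0,1)$. We call $w(z)$ the *outcome* and write $\mathcal Y=\{z:w(z)>0\}$. A policy $\pi:\mathcal X\to[0,1]$ gives the probability of acceptance as a function of the final feature value only.

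Acceptance is worth $1$ to an individual. Moving from $x$ to $z$ costs her $c(x,z)\in[0,\infty]$, with $c(x,x)=0$. A cost is *metric* if it is symmetric and satisfies the triangle inequality. Nobody pays more than $1$, so truncating a metric at $2$ changes nothing.

A *scheme* $\mathcal S$ is a finitely supported distribution over pairs $(\pi,\sigma)$, where $\sigma$ assigns an arbitrary message to each initial feature value. The decision maker announces $\mathcal S$ and draws $(\pi,\sigma)$. An individual at $x$ sees only $\sigma(x)$ and moves to

$$z_x\in\operatorname*{argmax}_{z\in\mathcal X}\ \mathbb E[\pi(z)\mid\sigma(x)]-c(x,z). \tag{1}$$

The utility is $u(\mathcal S)=\sum_xP(x)\,\mathbb E[\pi(z_x)w(z_x)]$. A scheme is *public* if every message reveals $\pi$.

Our lower bounds hold for all schemes and all tie-breaking rules. Our algorithms for secret policies use only *explanation schemes*. In these, the drawn policy is deterministic and accepts only values in $\mathcal Y$. Each individual learns her current decision $\pi(x)$ and possibly one explanation $z$ with $\pi(z)=1$. She breaks ties in favor of her explanation, as in the original model, or in favor of staying if she has none.

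For $\mathcal A\subseteq\mathcal Y$, define

$$U(\mathcal A)=\sum_xP(x)\max\big(\{0\}\cup\{w(z):z\in\mathcal A\cup\{x\},\ c(x,z)\le1\}\big). \tag{2}$$

The *first best* is $U^*=U(\mathcal Y)$, and no scheme exceeds it. The *price* of a class of costs is the supremum of $U^*/\sup_{\mathcal S}u(\mathcal S)$ over instances in the class with at most $m$ feature values and $U^*>0$.

A *target map* is a partial map $\tau:\mathcal X\to\mathcal Y$ with $c(x,\tau(x))\le1$. We write $\tau_{\mathcal A}$ for the map that selects a cheapest maximizer in Eq. 2 whenever the maximum is positive, preferring $x$ itself in a tie.

An explanation scheme *delivers $\tau$ with probability $q$* if two conditions hold. First, the only explanation it ever gives to $x$ is $\tau(x)$, and only if $\tau(x)\ne x$. Second, every individual with a target ends at that target and is accepted with probability at least $q$. Since only values in $\mathcal Y$ are accepted, delivering $\tau_{\mathcal A}$ with probability $q$ yields utility at least $q\,U(\mathcal A)$.

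Suppose $x$ receives the explanation $\tau(x)$ exactly on an event $G$, on which $\pi(x)=0$ and $\pi(\tau(x))=1$. By Eq. 1, she follows it if and only if

$$\Pr[\pi(z)=1\mid G]\ \le\ \delta_x(z):=1-c(x,\tau(x))+c(x,z)\qquad\text{for all }z\ne\tau(x). \tag{3}$$

**Remarks.** For naive individuals, $U^*/2$ is always achievable with enough explanations. Indeed, the edges $x\to\tau_{\mathcal Y}(x)$ other than loops form a forest, because outcomes increase along them. Two-color the forest, and accept and offer as explanations the members of $\mathcal Y$ of the better color. Thus, up to a factor of $2$, the price measures what the decision maker loses because individuals are rational.

If every target costs at most $1-\delta$, accepting each value in $\mathcal Y$ independently with probability $\delta$ delivers the targets with probability $\delta(1-\delta)$. The difficulty lies with targets near the limit of what individuals will pay, which is where maximizing utility tends to put them.

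Like Tsirtsis and Gomez-Rodriguez, we assume that the decision maker observes initial features, knows the costs, and can commit, and that individuals do not share their messages.

## 3 Ruling out public policies and arbitrary costs

We start with two negative results, both proven in Appendix B.1. The first shows that, in the worst case, a public policy is within a constant factor of accepting a single feature value.

**Proposition 1.** *Every instance has a public scheme with utility at least $U^*/m$. For every even $m\ge4$, there is an instance with $\mathcal X\subset\mathbb R$ and $c(x,z)=|x-z|$ on which every public scheme has utility at most $4U^*/m$.*

Secrecy alone does not help, since a scheme that sends no messages acts like the public policy $\mathbb E[\pi]$. The second result shows that secrecy and explanations together still need both metric axioms.

**Proposition 2.** *The price is $\Theta(m)$ for symmetric costs. It is also $\Theta(m)$ for costs that satisfy the triangle inequality.*

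## 4 Finding a scheme for $\ell_1$ and Euclidean costs

By Eq. 3, an individual with an expensive target must believe that the values close to her are almost surely rejected. We create this belief by cutting the feature space at random places and rejecting every other cell. This gives the following result (proven in Appendix B.2).

**Theorem 3.** *Suppose there are $D\ge1$ and a map $\psi$ from $\mathcal X$ to a finite-dimensional real space such that*

$$c(x,z)\le\|\psi(x)-\psi(z)\|_1\le D\,c(x,z)\qquad\text{whenever }c(x,z)\le1.$$

*Then every target map can be delivered with probability $1/(16D)$.*

Finite Euclidean sets embed isometrically in $\ell_1$ (Deza and Laurent, 1997). Hence the price of $\ell_1$ and Euclidean costs is at most $16$ in every dimension.

The hypothesis ignores unaffordable moves, so it allows arbitrary restrictions on which changes are actionable. In particular, the maximum percentile shift over $d$ actionable features, used in the experiments of Tsirtsis and Gomez-Rodriguez, satisfies it with $D=\sqrt d$. This follows from $\|v\|_\infty\le\|v\|_2\le\sqrt d\,\|v\|_\infty$.

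## 5 Finding a scheme for any metric cost

No constant works for all metrics (proven in Appendix B.3).

**Theorem 4.** *The price of metric costs is $\Omega(\Lambda(m))$.*

Every finite metric embeds isometrically in $\ell_\infty$, so this bound already holds for maximum-shift costs with sufficiently many features.

We now give a matching algorithm. It starts from a random labeling of the feature values. An individual should see few labels near her, and her target's label should differ from the labels of all much cheaper values. Such a labeling is enough (proven in Appendix B.4).

**Proposition 5.** *Let $\tau$ be a target map and $t\in(0,1/2]$. Let $h$ be a random labeling of $\mathcal X$ such that, for every $x$ with a target:*

1. *always, $h(z)\ne h(\tau(x))$ whenever $c(x,z)<c(x,\tau(x))-1/2$;*
2. *$\mathbb E\,|\{h(z):c(x,z)\le t\}|\le1/(4t)$.*

*Then $\tau$ can be delivered with probability $t/4$.*

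To construct the labels, we use the fact that all individuals' targets are ranked by the same function $w$. We describe each feature value by the best outcomes available within radii $0,t,2t,\dots$. These form a nondecreasing sequence, and moving by distance $t$ shifts the sequence by at most one position.

Formally, write $[N]=\{0,\dots,N-1\}$, and call a nondecreasing finite sequence of integers a *chain*. Two chains $a,b$ of the same length *interlace*, written $a\sim b$, if $a_{i-1}\le b_i$ and $b_{i-1}\le a_i$ for all consecutive indices $i-1,i$. We can select an interior point of each chain so that the chains interlacing any given one select few different points (proven in Appendix B.5).

**Proposition 6.** *Let $N_0\ge3$ be an integer, $N_{j+1}=2^{N_j-1}$, and $n_j=18(2^j-1)$. For every $j\ge0$, there is a random integer-valued map $I_j$ on chains $(a_0,\dots,a_{n_j})$ over $[N_j]$ such that, for every chain $a$,*

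$$a_0\le I_j(a)\le a_{n_j}\ \text{ always},\qquad \mathbb E\,|\{I_j(b):b\sim a\}|\le N_0(3/2)^j.$$

Using these interior points as labels gives our main upper bound (proven in Appendix B.6).

**Theorem 7.** *Let $c$ be metric, and suppose $w$ takes at most $k$ distinct values on $\mathcal A\subseteq\mathcal Y$. There is an explanation scheme, sampled in polynomial time, that delivers $\tau_{\mathcal A}$ with probability $1/(576\,\Lambda(k))$. Consequently, the price of metric costs is $\Theta(\Lambda(m))$.*

Given $\mathcal A$, the scheme does not use $P$, and its guarantee holds for each individual separately. It can also respect a budget on the number of explanations.

**Corollary 8.** *Let $\mathrm{OPT}_k$ be the optimal utility of a policy with at most $k$ explanations when individuals are naive, as in Tsirtsis and Gomez-Rodriguez (2020). For metric costs, a polynomial-time explanation scheme with at most $k$ explanations obtains utility at least*

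$$\frac{1-1/e}{576\,\Lambda(k)}\,\mathrm{OPT}_k$$

*from rational individuals. Under the hypothesis of Theorem 3, there is such a scheme with factor $(1-1/e)/(16D)$.*

To see this, note that a naive individual ends at an affordable value in $\mathcal A\cup\{x\}$. Thus $\mathrm{OPT}_k\le\max_{|\mathcal A|\le k}U(\mathcal A)$. The function $U$ is a nonnegative combination of maxima, so it is monotone and submodular. The greedy algorithm finds a set within a factor $1-1/e$ of this maximum (Nemhauser et al., 1978). Apply Theorem 7 or Theorem 3 to that set.

## 6 Letting outcomes depend on the initial features

The same final features may reflect improvement for one individual and gaming for another (Miller et al., 2020; Ahmadi et al., 2022). To model this, let the decision maker obtain $w(x,z)\ge0$ from accepting an individual who moved from $x$ to $z$. Gaming is then worthless at worst, rather than harmful. We set $\mathcal Y=\mathcal X$ and

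$$U^*=\sum_xP(x)\max_{z:\,c(x,z)\le1}w(x,z).$$

Propositions 1 and 2 hold with the same proofs. Theorem 3 also applies, since it covers every target map. In contrast, Theorem 7 relies on a common ranking, and the following result gives the exact order of the loss without one (proven in Appendix B.7).

**Theorem 9.** *For metric costs and $m\ge2$, every target map can be delivered with probability $\ln\ln(2m)/(64\ln(2m))$. When outcomes depend on initial features, the price of metric costs is $\Theta(\log m/\log\log m)$. The lower bound holds with outcomes in $\{0,1/2\}$ and $P$ uniform on its support.*

## 7 Conclusions

We have determined the worst-case utility of counterfactual explanations when individuals understand how they are produced. Under metric costs, keeping the algorithm's random choices secret reduces the loss from $\Theta(m)$ to $\Theta(\Lambda(m))$, and no richer form of communication improves this order.

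These are worst-case approximation guarantees. We have not optimized the constants, and our schemes reject many qualified individuals by lottery. A public threshold policy can be better on a particular instance. If all positive outcomes $w(z)$ lie within a factor $R$ of each other, integrating over thresholds shows that the best one loses at most a factor $1+\ln R$. Accordingly, the lower bounds of Sections 3 and 5 use widely spread outcomes.

Several questions remain. It would be useful to approximate the best scheme for each instance more closely, and to allow gaming that harms the decision maker. It is also open how the guarantees change when individuals share some of their explanations.

## Appendix A Further related work

Our work draws on mechanism design, differential privacy, and metric geometry.

Correlating a leader's hidden action with a recommendation is a known form of commitment (Myerson, 1982; Conitzer and Korzhyk, 2011). Ederer et al. (2018) show that opaque incentives can deter gaming. Harris et al. (2022) show that persuasion can be arbitrarily better than both full disclosure and no disclosure under a fixed prior. Cohen et al. (2024) optimize the partial disclosure of a classifier, Hikri and Rosenfeld (2026) consider individuals who respond to the worst classifier in an announced set, and Vo et al. (2025) characterize explanations that do not induce harmful responses. To our knowledge, earlier work gives no comparable guarantee relative to the first best for Bayesian individuals. Our lower bounds balance geometric outcomes against geometric masses, a device also used in assortment optimization (Aouad et al., 2018).

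In Proposition 6, the recursion on heights in a binary tree and the choice among the ends and middle of a dyadic block come from private interior point algorithms (Bun et al., 2015; Kaplan et al., 2020). There, neighboring inputs differ in one entry, and Kaplan et al. reduced the dependence on the domain size $N$ from exponential to polynomial in $\log^*N$. Here, all entries may change at once, and Theorem 4 shows that the exponential dependence is necessary.

Kalton (2007) used graphs of interlacing sequences and Ramsey's theorem to rule out metric embeddings. Our lower bound uses such graphs with an explicit doubling construction, which needs a tower of height only about $\log_2 n$ for chains of length $n$. The random cuts in Theorem 3 are a standard tool for $\ell_1$ metrics. Theorem 9 uses the clustering of Miller et al. (2013), which is known to split small balls into few parts (Filtser, 2020).

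## Appendix B Proofs

We repeatedly use the following consequence of Eq. 1. If $G$ is the event that $x$ moves to $z$, then for every $z'$,

$$\mathbb E\big[\mathbf 1_G\,(\pi(z')-c(x,z'))\big]\le\mathbb E\big[\mathbf 1_G\,(\pi(z)-c(x,z))\big]. \tag{4}$$

In particular, taking $z'=x$ shows that if $c(x,z)=1$, then $\pi(z)=1$ almost surely on $G$. All our hard instances have outcomes in $[0,1/2]$, which can be realized with $\gamma=1/2$.

For integers $v,s\ge0$, let $B_s(v)$ be the set of the form $\{i2^s,\dots,(i+1)2^s-1\}$ that contains $v$. We call it a *block of height $s$*.

### B.1 Proofs of Propositions 1 and 2

Publicly accept only $z\in\mathcal Y$ and offer it to everyone. All individuals who can afford $z$ end there. The utilities of these schemes sum over $z$ to at least $U^*$, so one of them is at least $U^*/m$.

For the lower bounds, fix $N\ge2$. We use values $x_1,\dots,x_N$ and $z_1,\dots,z_N$ such that $c(x_i,z_j)\le1$ exactly when $j\le i$, and $c(x_i,z_i)=1$. Set $w(z_i)=N^{i-N-1}$ and $w=0$ elsewhere. Set $P(x_i)=1/(Zw(z_i))$, where $Z$ normalizes. Then $U^*=N/Z$.

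Let $G_i$ be the event that $x_i$ moves to $z_i$. On $G_i$ we have $\pi(z_i)=1$ almost surely. Every other value that $x_i$ can afford has outcome at most $w(z_i)/N$, so

$$u(\mathcal S)\le\frac1Z\Big(1+\sum_i\Pr[G_i]\Big).$$

In each of the following instances, $\pi(z_j)<1$ almost surely on $G_i$ for all $j<i$. The events $G_i$ are therefore almost surely disjoint, and $u(\mathcal S)\le2U^*/N$.

1. *Public schemes on a line.* Take $x_i=i/N$ and $z_i=1+i/N$. If $\pi(z_j)=1$ for some $j<i$, an individual at $x_i$ who knows $\pi$ strictly prefers $z_j$ to $z_i$.
2. *All schemes, symmetric cost.* Take $2N$ distinct values. Give the pair $\{x_i,z_j\}$ cost $0$ if $j<i$ and cost $1$ if $j=i$. Give all other pairs of distinct values cost $2$. By Eq. 4, $\pi(z_j)=0$ almost surely on $G_i$ for $j<i$.
3. *All schemes, triangle inequality.* Take $\mathcal X=\{0,\dots,N\}$, $c(x,z)=\max(z-x,0)$, $x_i=i-1$, and $z_i=i$. Eq. 4 gives the same conclusion. ∎

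### B.2 Proof of Theorem 3

On each coordinate axis, draw an independent Poisson process of rate $3/4$ on a bounded interval containing that coordinate of every $\psi(z)$. Draw one fair bit as well. Let $\kappa(z)$ be the sum modulo $2$ of this bit and the number of Poisson points, over all axes, below the corresponding coordinate of $\psi(z)$. Then $\kappa(z)$ is a fair bit, and

$$\Pr[\kappa(x)=0,\ \kappa(z)=1]=\tfrac12\,\varphi(\|\psi(x)-\psi(z)\|_1),\qquad \varphi(r)=\tfrac12(1-e^{-3r/2}).$$

The function $\varphi$ is increasing and concave, with $\varphi(r)\le3r/4$, $\varphi(1/2)>1/4$, and $\varphi(1)>3/8$. In particular, $\varphi(r)\ge3r/8$ on $[0,1]$.

Draw independent bits $\xi_z$ with mean $p=1/(2D)$. Accept $z$ if and only if $z\in\mathcal Y$ and $\kappa(z)=\xi_z=1$. If $\tau(x)=x$, the individual is accepted and stays with probability $p/2$. Otherwise, let $r=c(x,\tau(x))$ and consider two cases.

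1. *$r\le1/2$.* Give the explanation on $G=\{\pi(\tau(x))=1,\ \xi_x=0\}$, which has probability $p(1-p)/2\ge p/4$. Every $z\ne\tau(x)$ has conditional acceptance probability at most $p\le1/2\le\delta_x(z)$.

2. *$r>1/2$.* Give the explanation on $G=\{\pi(\tau(x))=1,\ \kappa(x)=0\}$, which has probability at least $p\varphi(r)/2\ge p/8$. Let $z\ne\tau(x)$ and $s=c(x,z)$. If $s\ge r$, then $\delta_x(z)\ge1$. If $s<r$, independence of the bits gives
$$\Pr[\pi(z)=1\mid G]\le p\,\frac{\Pr[\kappa(x)=0,\ \kappa(z)=1]}{\Pr[\kappa(x)=0,\ \kappa(\tau(x))=1]}\le p\,\frac{3Ds/4}{3r/8}=\frac sr\le1-r+s.$$
The last inequality is equivalent to $(1-r)(1-s/r)\ge0$.

Thus Eq. 3 holds in both cases, and each target is delivered with probability at least $p/8=1/(16D)$. ∎

### B.3 Proof of Theorem 4

For distributions $\mu,\nu$ on $V\times V$, define their cut distance by

$$\|\mu-\nu\|_\square=\sup_{f,g:V\to[0,1]}\big|\mathbb E_\mu[f(a)g(b)]-\mathbb E_\nu[f(a)g(b)]\big|.$$

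We first show that targets are hard to deliver when distant pairs resemble adjacent pairs in this distance.

**Lemma 10.** *Fix a graph on a finite set $V$ and an integer $n\ge2$. Suppose $\nu$ is supported on adjacent or equal pairs and $\|\mu-\nu\|_\square\le1/n$. Let $F$ be a set of pairs at graph distance at least $n$.*

*Give every edge length $1/n$. For each $(a,b)\in F$, add a point $x_{ab}$, joined to $a$ by an edge of length $1/n$ and to $b$ by an edge of length $1$. Let $c$ be the shortest path metric. Then $c(x_{ab},b)=1$, and every scheme satisfies*

$$q:=\sum_{(a,b)\in F}\mu(a,b)\Pr[x_{ab}\text{ moves to }b]\le\frac{10}n.$$

*Proof.* Each added point has only one short edge. Hence a path of short edges from $x_{ab}$ to $b$ has length at least $(n+1)/n$, and $c(x_{ab},b)=1$.

Let $G_{ab}$ be the event that $x_{ab}$ moves to $b$. On this event, $\pi(b)=1$ almost surely. Define $\phi_\pi(a)=\sum_{a'}\nu(a'\mid a)\pi(a')$, with $\phi_\pi(a)=0$ if $a$ has zero marginal probability. Every $a'$ in this average satisfies $c(x_{ab},a')\le2/n$. Averaging Eq. 4 over $a'$ gives

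$$\mathbb E[\mathbf 1_{G_{ab}}\phi_\pi(a)]\le\frac2n\Pr[G_{ab}]. \tag{5}$$

Let $f_\pi(a)=\mathbf 1[\phi_\pi(a)\le4/n]$. For every fixed $\pi$,

$$\mathbb E_\mu[f_\pi(a)\pi(b)]\le\mathbb E_\nu[f_\pi(a)\phi_\pi(a)]+\frac1n\le\frac5n. \tag{6}$$

Almost surely, $\mathbf 1_{G_{ab}}\le f_\pi(a)\pi(b)+\frac n4\mathbf 1_{G_{ab}}\phi_\pi(a)$. Take expectations, multiply by $\mu(a,b)$, and sum over $F$. Eqs. 5 and 6 yield $q\le5/n+q/2$. ∎

Next, we construct the two distributions. For a chain $a$, let $\mathrm{hull}(a)$ be the integer interval $[\min a,\max a]$.

**Lemma 11.** *Fix an integer $\beta\ge1$. Let $\eta=2^{-\beta}$, $L_0=2^\beta$, and $L_{j+1}=2^{L_j+\beta}$. Let $V_j$ be the set of chains of length $2^j$ over $[L_j]$. For every $j\ge0$, there are distributions $\nu_j,\mu_j$ on $V_j\times V_j$ such that:*

1. *$\nu_j$ is supported on interlacing pairs;*
2. *$\mu_j$ is symmetric, and $\Pr_{\mu_j}[i\in\mathrm{hull}(b)\mid a]\le\eta$ for every integer $i$ and every $a$ of positive probability;*
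3. *$\|\mu_j-\nu_j\|_\square\le j\sqrt{2(\beta+1)\eta}$.*

*Proof.* For $j=0$, let both distributions be uniform on $V_0\times V_0$. Any two chains of length one interlace, so all three claims hold.

For the inductive step, let $n=2^j$. Given $v\in[L_{j+1}]$ and $s=(s_1,\dots,s_n)\in V_j$, define

$$W(v,s)=\big(\min B_{s_n}(v),\dots,\min B_{s_1}(v),\ \max B_{s_1}(v),\dots,\max B_{s_n}(v)\big).$$

This chain belongs to $V_{j+1}$. Its hull is $B_{\max s}(v)$, and it depends on $v$ only through $B_{\min s}(v)$.

Draw $v$ uniformly from $[L_{j+1}]$, independently of the pair $(s,s')$ below.

- For $\nu_{j+1}$, draw $(s,s')\sim\nu_j$ and output $(W(v,s),W(v,s'))$.
- For $\mu_{j+1}$, draw $(s,s')\sim\mu_j$. Then draw $v_1\in B_{\max s+\beta}(v)$ and $v_2\in B_{\max s'+\beta}(v)$ uniformly and independently. Output $(W(v_1,s),W(v_2,s'))$.

All these blocks lie in $[L_{j+1}]$, since their heights are less than $L_j+\beta$.

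*Claim 1.* If $s\sim s'$, then $B_{s_{i-1}}(v)\subseteq B_{s'_i}(v)$ and $B_{s'_{i-1}}(v)\subseteq B_{s_i}(v)$. These inclusions give the interlacing inequalities within each half of the two chains. The inequalities across the middle hold because every block contains $v$.

*Claim 2.* Symmetry is inherited from $\mu_j$. Given $(v,s,s',v_1)$, which determines the first chain, the hull of the second is uniform among $2^\beta$ disjoint blocks. It therefore contains any fixed integer with probability at most $\eta$.

*Claim 3.* Work in $L^2$ of the uniform probability measure on $[L_{j+1}]$. Let $R_i$ average over blocks of height $i$. These operators are orthogonal projections, and $R_iR_{i'}=R_{\max(i,i')}$. Given $f,g:V_{j+1}\to[0,1]$, put

$$f_s(v)=f(W(v,s)),\quad g_s(v)=g(W(v,s)),\quad \bar f_s=R_{\max s+\beta}f_s,\quad \bar g_s=R_{\max s+\beta}g_s.$$

Then

$$\mathbb E_{\nu_{j+1}}[f(a)g(b)]=\mathbb E_{\nu_j}\langle f_s,g_{s'}\rangle,\qquad \mathbb E_{\mu_{j+1}}[f(a)g(b)]=\mathbb E_{\mu_j}\langle\bar f_s,\bar g_{s'}\rangle.$$

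We pass from the first expression to the second in three steps.

First, replacing $\nu_j$ by $\mu_j$ changes the value by at most $\|\mu_j-\nu_j\|_\square$. This follows by applying the definition of the cut distance for each fixed $v$.

Second, we replace $g_{s'}$ by $\bar g_{s'}$. Since $g_{s'}$ is constant on blocks of height $\min s'$,

$$\Delta_{s'}:=g_{s'}-\bar g_{s'}=(R_{\min s'}-R_{\max s'+\beta})\,g_{s'}.$$

We have $\|\Delta_{s'}\|^2\le1/4$, because this is an average of conditional variances of a $[0,1]$-valued function. Let $J(s')=[\min s',\max s'+\beta]$. If $J(s')$ and $J(s'')$ are disjoint, the product rule for the projections gives $\langle\Delta_{s'},\Delta_{s''}\rangle=0$.

Fix $s$ and draw $s',s''$ independently from $\mu_j(\cdot\mid s)$. An integer $i$ lies in $J(s')$ only if one of $i,i-1,\dots,i-\beta$ lies in $\mathrm{hull}(s')$. By Claim 2 for $\mu_j$, this has probability at most $(\beta+1)\eta$. Two intervals meet only if one contains the left endpoint of the other, so $J(s')$ and $J(s'')$ meet with probability at most $2(\beta+1)\eta$. Hence

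$$\big\|\mathbb E[\Delta_{s'}\mid s]\big\|^2=\mathbb E\big[\langle\Delta_{s'},\Delta_{s''}\rangle\mid s\big]\le\frac{(\beta+1)\eta}2.$$

Since $\|f_s\|\le1$, Cauchy–Schwarz bounds the change in this step by $\sqrt{(\beta+1)\eta/2}$.

Third, we replace $f_s$ by $\bar f_s$. The same bound applies, by the symmetry of $\mu_j$ and because $\|\bar g_{s'}\|\le1$. Adding the three changes proves the claim. ∎

We can now prove the theorem. Fix $j\ge1$, let $n=2^j$, and apply Lemma 11 with $\beta=8j$. Write $\mu=\mu_j$ and $\nu=\nu_j$. Their cut distance is at most $j\sqrt{16j+2}\cdot2^{-4j}\le1/n$.

Join two chains in $V_j$ if they interlace, and let $F=\{(a,b):\max a<\min b\}$. If $a'$ is at most $n-1$ steps from $a$, chaining the interlacing inequalities gives

$$\min a'=a'_1\le a_n=\max a. \tag{7}$$

Thus pairs in $F$ have graph distance at least $n$. By Claim 2, the two hulls meet with probability at most $2\eta$ under $\mu$. By symmetry, $\mu(F)\ge1/2-\eta\ge0.49$.

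Use the metric of Lemma 10. Set $w(a)=n^{\min a-L_j}$ for $a\in V_j$, and $w(x_{ab})=0$. Put the whole population on the added points, with $P(x_{ab})=\mu(a,b)/(Zw(b))$, where $Z$ normalizes.

Apart from $b$, an individual at $x_{ab}$ can afford only added points and chains at most $n-1$ steps from $a$. By Eq. 7, all of these have outcome at most $w(b)/n$. Therefore $U^*=\mu(F)/Z$, and Lemma 10 gives

$$u(\mathcal S)\le\frac1Z\Big(\frac{10}n+\frac{\mu(F)}n\Big)\le\frac{22}{2^j}\,U^*$$

for every scheme.

It remains to bound the number $m_j\le2L_j^{2n}$ of feature values. Let $K_i=4L_i$. Since $\beta\le L_i$, we have $K_{i+1}\le2^{K_i}$. Since $n\le L_j$, we have $m_j\le2^{1+2L_j^2}\le2^{2^{K_j}}$. Finally, $K_0=2^{8j+2}\le2^{2^j}$ for $j\ge6$. Hence

$$\log^*m_j\le j+\log^*j+4\qquad(j\ge6).$$

Given a sufficiently large $m$, let $\ell=\log^*m$ and $j=\ell-\log^*\ell-5$. Then $\log^*m_j<\ell$, so $m_j<m$, while $2^j=\Lambda(m)/32$. ∎

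### B.4 Proof of Proposition 5

Draw $h$, activate each label independently with probability $2t$, and draw an independent fair bit $\xi_z$ for each $z$. Accept $z$ if and only if $z\in\mathcal Y$, its label is active, and $\xi_z=1$. If $\tau(x)=x$, the individual is accepted and stays with probability $t$.

Otherwise, let $T=\{z:\delta_x(z)<t\}$. Since $\delta_x(z)\ge c(x,z)$, condition 2 gives $\mathbb E|h(T)|\le1/(4t)$. Condition 1 says that $h(z)\ne h(\tau(x))$ whenever $\delta_x(z)<1/2$. In particular, $h(\tau(x))\notin h(T)$.

Give the explanation on the event

$$G=\{\pi(\tau(x))=1,\ \ \xi_x=0,\ \ \text{all labels in }h(T)\text{ are inactive}\}.$$

Then

$$\Pr[G]=\frac t2\,\mathbb E\big[(1-2t)^{|h(T)|}\big]\ge\frac t2\big(1-2t\,\mathbb E|h(T)|\big)\ge\frac t4.$$

To verify Eq. 3, consider $z\ne\tau(x)$. If $z=x$ or $z\in T$, then $z$ is rejected on $G$. The remaining values fall into two cases.

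1. *$\delta_x(z)\ge1/2$.* The bit $\xi_z$ is independent of $G$, so the conditional acceptance probability is at most $1/2$.
2. *$t\le\delta_x(z)<1/2$.* Condition on $h$. The label $h(z)$ differs from $h(\tau(x))$. Either it belongs to $h(T)$ and is inactive on $G$, or its activation is independent of $G$. The bit $\xi_z$ is independent of both, so $\Pr[\pi(z)=1\mid G,h]\le t$. Averaging over $h$ given $G$ preserves this bound. ∎

### B.5 Proof of Proposition 6

For $j=0$, let $I_0(a)=a_0$. There are at most $N_0$ possible outputs.

For the inductive step, write $n'=n_j$ and $n=n_{j+1}=2n'+18$, and let $p=n'+9$ be the middle index. For $v,v'\in[N_{j+1}]$, let $H(v,v')\in[N_j]$ be the least height of a block containing both. Given a chain $b=(b_0,\dots,b_n)$, define the shorter chain

$$S(b)_i=H(b_{p-1-i},\,b_{p+1+i}),\qquad i=0,\dots,n'.$$

Its last entry is $H(b_8,b_{n-8})$. If $a\sim b$, then $[b_{p-i},b_{p+i}]\subseteq[a_{p-1-i},a_{p+1+i}]$, so $S(b)_{i-1}\le S(a)_i$. By symmetry, $S(a)\sim S(b)$.

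Draw a single $r$ uniformly from $\{1,\dots,8\}$, independently of $I_j$. On input $b$, let $s=I_j(S(b))$, and let $\mathrm{lo}$ and $\mathrm{hi}$ be the smallest and largest elements of $B_s(b_p)$. Define

$$I_{j+1}(b)=\begin{cases}\mathrm{lo}&\text{if }\mathrm{lo}\ge b_r,\\ \mathrm{hi}&\text{if }\mathrm{lo}<b_r\text{ and }\mathrm{hi}\le b_{n-r},\\ \mathrm{lo}+2^{s-1}&\text{otherwise.}\end{cases}$$

*The output is interior.* In the first case it lies in $[b_r,b_p]$, and in the second it lies in $[b_p,b_{n-r}]$. In the third case, $\mathrm{lo}<b_8\le b_{n-8}<\mathrm{hi}$. Thus $s\ge1$ and $H(b_8,b_{n-8})\le s$. The induction hypothesis gives $s\le S(b)_{n'}=H(b_8,b_{n-8})$, so equality holds. Hence $b_8$ and $b_{n-8}$ lie in different halves of the block, and $b_8<\mathrm{lo}+2^{s-1}\le b_{n-8}$.

*There are few outputs.* Fix $a$ and condition on $I_j$. Every $b\sim a$ uses a height in $\Sigma=\{I_j(s'):s'\sim S(a)\}$, and this set does not depend on $r$. Moreover, its height satisfies $s\ge S(b)_0=H(b_{p-1},b_{p+1})$, and $b_{p-1}\le a_p\le b_{p+1}$. Therefore

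$$B_s(b_p)=B_s(a_p).$$

So all chains $b\sim a$ that use the same height use the same block.

Fix $s\in\Sigma$ and consider the block $B_s(a_p)$. Since $a_{r-1}\le b_r\le a_{r+1}$, the test $\mathrm{lo}\ge b_r$ has the same answer for all $b\sim a$ unless $a_{r-1}\le\mathrm{lo}<a_{r+1}$. This happens for at most two values of $r$. Likewise, the test $\mathrm{hi}\le b_{n-r}$ has a common answer unless $a_{n-r-1}<\mathrm{hi}\le a_{n-r+1}$, which happens for at most two values of $r$.

The number of outputs arising from $s$ is at most one plus the number of tests without a common answer. Its expectation over $r$ is at most $1+2/8+2/8=3/2$. Summing over $\Sigma$ and using $\mathbb E|\Sigma|\le N_0(3/2)^j$ completes the induction. ∎

### B.6 Proof of Theorem 7

Let $\ell=\log^*k$ and $j=\ell-\log^*\ell+2$, so that $j\ge2$ and $2^j=4\Lambda(k)$. Apply Proposition 6 with $N_0=j+5$.

We first check that $N_j>k$. Since $N_{i+1}-2\ge2^{N_i-2}$, we have $\log^*N_j\ge j+\log^*j$. Also, $\log^*j\ge\log^*\ell-1$. This is trivial for $\ell=0$, and it follows from $j\ge\log_2\ell$ otherwise. Thus $\log^*N_j\ge\ell+1$, as required.

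Rank the distinct outcomes in $\mathcal A$ in increasing order, and let $\mathrm{rk}(z)\in\{1,\dots,k\}$ be the rank of $w(z)$. Put $n=n_j$ and $t=1/(2n)$. For each $x\in\mathcal X$, define a chain and a label by

$$a(x)_i=\max\big(\{0\}\cup\{\mathrm{rk}(z):z\in\mathcal A,\ c(x,z)\le it\}\big)\quad(i=0,\dots,n),\qquad h(x)=I_j(a(x)).$$

We verify the two conditions of Proposition 5 for $\tau=\tau_{\mathcal A}$.

*Condition 1.* Suppose $c(x,z)<c(x,\tau(x))-1/2$. Then $\tau(x)\ne x$, so $\tau(x)\in\mathcal A$. Every $z'\in\mathcal A$ with $c(z,z')\le nt=1/2$ satisfies $c(x,z')<c(x,\tau(x))$. Since $\tau(x)$ is a cheapest maximizer, $z'$ has strictly lower rank. Hence

$$h(z)\le a(z)_n<\mathrm{rk}(\tau(x))\le a(\tau(x))_0\le h(\tau(x)).$$

*Condition 2.* If $c(x,z)\le t$, symmetry and the triangle inequality give $a(z)\sim a(x)$. The expected number of labels within distance $t$ of $x$ is therefore at most

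$$(j+5)(3/2)^j\le9(2^j-1)=\frac n2=\frac1{4t}.$$

The inequality holds with equality at $j=1$. Each increase of $j$ less than doubles its left side and more than doubles its right side.

Proposition 5 now delivers $\tau$ with probability $t/4=1/(8n)\ge1/(576\,\Lambda(k))$.

The map $I_j$ is specified by $j$ numbers in $\{1,\dots,8\}$. Evaluating it uses only integers of magnitude $O(k)$ and never requires writing down $N_j$, so sampling takes polynomial time. Taking $\mathcal A=\mathcal Y$ and $k=m$ bounds the price by $576\,\Lambda(m)$, and Theorem 4 gives the matching lower bound. ∎

### B.7 Proof of Theorem 9

*Upper bound.* Truncate the metric at $2$. Draw independent exponential variables $\theta_v$, for $v\in\mathcal X$, with rate $\lambda=4\ln(2m)$. Let $h(z)$ be the almost surely unique $v$ that maximizes $\theta_v-c(v,z)$.

Fix $x$ and $t>0$. If $h(z)=v$ for some $z$ with $c(x,z)\le t$, then

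$$\theta_v-c(v,x)\ge\max_{v'\ne v}\big(\theta_{v'}-c(v',x)\big)-2t.$$

For every real $\alpha$, we have $\Pr[\theta_v\ge\alpha-2t]\le e^{2\lambda t}\Pr[\theta_v\ge\alpha]$. Conditioning on the other variables, the displayed event therefore has probability at most $e^{2\lambda t}\Pr[h(x)=v]$. Summing over $v$, the expected number of labels within distance $t$ of $x$ is at most $(2m)^{8t}$.

Now condition on all $\theta_v$ being at most $1/4$. This event has probability at least $1-me^{-\lambda/4}=1/2$, so the conditioning at most doubles the expectation. It also ensures $c(h(z),z)\le1/4$, so values with the same label are within distance $1/2$. By the triangle inequality, condition 1 of Proposition 5 holds for every target map.

Take $t=\ln\ln(2m)/(16\ln(2m))$. Then $2(2m)^{8t}=2\sqrt{\ln(2m)}\le1/(4t)$, which is condition 2. Proposition 5 gives the stated probability. Choosing $\tau(x)$ to be an affordable maximizer of $w(x,\cdot)$ bounds the price.

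*Lower bound.* We use the following theorem of Marcus et al. (2018). For every $\Delta\ge3$ and every $N$, there is an $N\times N$ nonnegative integer matrix $M$ whose rows and columns sum to $\Delta$ and whose second singular value is at most $2\sqrt{\Delta-1}$.

Given $n\ge2$, take $\Delta=4n^2$ and $N=2(2\Delta)^n$. On $V=[N]$, let $\nu(a,b)=M_{ab}/(N\Delta)$, and let $\mu$ be uniform on $V\times V$. The singular value bound gives $\|\mu-\nu\|_\square\le2/\sqrt\Delta=1/n$.

Join $a$ and $b$ if $M_{ab}+M_{ba}>0$. This graph has maximum degree at most $2\Delta$, so at most $(2\Delta)^n=N/2$ vertices lie within $n-1$ steps of any vertex. The set $F$ of pairs at distance at least $n$ thus has $\mu(F)\ge1/2$.

Use the metric of Lemma 10, with $P$ uniform on the added points. Set $w(x_{ab},b)=1/2$ and all other outcomes to $0$. Then $U^*=1/2$, and every scheme satisfies

$$\frac{u(\mathcal S)}{U^*}\le\frac{10}{n\,\mu(F)}\le\frac{20}n.$$

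The instance has at most $N+N^2=n^{O(n)}$ feature values. For large $m$, we can therefore choose $n=\Omega(\log m/\log\log m)$. ∎
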